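# Dimension-free sampling of scalar blocks in structured spectral value sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured spectral value sets and structured singular values ($\mu$-values) are often estimated by letting each scalar uncertainty run through a finite grid. We show that the number of grid points needed per scalar depends only on the accuracy and on the largest multiplicity $r$ of a scalar block. Full blocks are not discretized. For purely complex structures with nonrepeated scalars, the $K$th roots of unity, $K\ge3$, determine $\mu$ within the factor $\tan^3(\frac\pi4+\frac\pi{2K})$. For complex/real structures and $K\ge Cr^{10}$, roots of unity and Chebyshev points determine the radius and the convex hull of the spectral value set with relative error $O(r^{10}/K)$. They also give upper bounds converging to the mixed $\mu$-value. The order $1/K$ is sharp. If no scalar is repeated, the radius is determined up to an absolute constant by perturbations in which all scalars but at most one equal $\pm1$.

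## 1. Introduction

The structured singular value (SSV) [8] measures the robustness of a feedback loop under block diagonal perturbations $\Delta$. It can be read off from the structured spectral value set, which collects the eigenvalues of $M\Delta$ for all admissible $\Delta$.

Guglielmi, Rehman and Kressner [7] compute extremal points of this set by a gradient system. They prove that, under a nondegeneracy assumption, all blocks of an extremizer have unit norm, so that each real scalar takes one of two values. Their method is local, and in an example they assess its output by sampling the perturbation set. In general, two values per real scalar do not suffice [11]. This suggests the following question.

*How many values of each scalar must be tried before the sampled eigenvalues are guaranteed to describe the spectral value set?*

Eigenvalue perturbation theory gives a poor answer. Rounding to a grid with $K$ points moves the eigenvalues of an $n\times n$ matrix $M\Delta$ by $O(\|M\|_2K^{-1/n})$ [6]. This bound requires $K$ exponential in $n$, and $\|M\|_2$ may be arbitrarily larger than the SSV. Domain splitting [5] converges for real parameters, but the refinement is adapted to the problem at hand.

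The closest work we know is that of Becker, Klein, Slote, Volberg and Zhang [2]; see [3] for recent results on two-point grids. They bound the maximum of a polynomial on the polydisk by its maximum on a product grid, with a constant independent of the number of variables. The number of grid points must exceed the degree in each variable. The spectral radius, however, is governed by the polynomials $\operatorname{trace}(M\Delta)^k$ as $k\to\infty$, whose degrees in each variable are unbounded. We therefore need a counterpart of [2] for zeros instead of maxima.

In this paper we prove such a result. The resulting error bounds are relative to the size of the spectral value set. They do not depend on $M$, on $n$, or on the number of blocks, and they need no simplicity or genericity assumption. The total number of samples remains exponential in the number of scalar blocks.

### 1.1. Overview of the article

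Section 2 fixes the notation. Section 3 treats nonrepeated complex scalars by a short argument with an explicit constant. Section 4 contains the main result, Theorem 4.6, which covers repeated real and complex scalars. Both sections end with examples showing that the order $1/K$ cannot be improved. Section 5 bounds the loss in the radius when nonrepeated scalars are, with at most one exception, restricted to $\pm1$.

## 2. Framework

Let $M\in\mathbb C^{n\times n}$ and let $\mathbb B$ be the set of matrices
$$\Delta=\operatorname{diag}(\delta_1I_{r_1},\dots,\delta_SI_{r_S},\Delta_1,\dots,\Delta_F),\qquad S\ge1,\quad F\ge0 .$$
Each $\delta_j$ is prescribed to be real or complex, and the full blocks $\Delta_j$ are complex. We put $r=\max_j r_j$ and write $\mathbb B^*$ when all scalars are complex. The open unit disk is denoted by $D$, the spectral radius by $\rho(\cdot)$, and the imaginary unit by $\mathbf i$.

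The spectral value set of level $\varepsilon$ equals $\varepsilon\Lambda$, where
$$\Lambda=\{\lambda:\ \lambda\text{ is an eigenvalue of }M\Delta,\ \Delta\in\mathbb B,\ \|\Delta\|_2\le1\}.$$
This set is compact and star-shaped with respect to $0$, and $\mu_{\mathbb B}(M)=\max(\Lambda\cap\mathbb R)$. For $\mathbb B^*$ it is the disk of radius $\mu_{\mathbb B^*}(M)$.

**Definition 2.1.** Let $\Omega_K$ be the set of $K$th roots of unity. A matrix $\Delta\in\mathbb B$ with $\|\Delta\|_2\le1$ is a *sample* if its complex scalars lie in $\Omega_K$ and its real scalars lie in $\operatorname{Re}\Omega_K=\{\cos(2\pi k/K):k\in\mathbb Z\}$. We let $\Lambda^{(K)}$ be the set of eigenvalues of $M\Delta$ over all samples, and put
$$\rho_K=\max_{\lambda\in\Lambda^{(K)}}|\lambda|,\qquad \Gamma_K=\{s\lambda:\ 0\le s\le1,\ \lambda\in\Lambda^{(K)}\}\subset\Lambda .$$

### 2.1. A motivating example

Take two real scalars and
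$$M=\begin{pmatrix}1+\mathbf i/2&\mathbf i\\1+\mathbf i/2&\mathbf i\end{pmatrix}.$$
The eigenvalues of $M\Delta$ are $0$ and $\delta_1+\mathbf i(\delta_1/2+\delta_2)$. For $0<\varepsilon\le1$, the point of $\varepsilon\Lambda$ nearest to $1$ is attained only at $\delta=(1,-1/2)$. Thus the nondegeneracy assumption of [7, Section 4.1] fails here. No choice $\delta_j=\pm1$ gives a nonzero real eigenvalue, although $\mu_{\mathbb B}(M)=1$. A useful sampling result must therefore draw conclusions from nonreal eigenvalues as well.

### 2.2. A reformulation based on zeros

Fix full blocks of norm at most one, and write $\Delta(\delta)$ for the perturbation with scalars $\delta\in\mathbb C^S$. For a holomorphic function $\phi:D\to\mathbb C$ with $\phi(0)=0$, let
$$f(t,\delta)=\det\big(I-\phi(t)M\Delta(\delta)\big).\tag{2.1}$$
Then $f(0,\cdot)\equiv1$, and $f$ has degree at most $r$ in each $\delta_j$. It vanishes exactly when $\lambda\phi(t)=1$ for an eigenvalue $\lambda$ of $M\Delta(\delta)$. We will show that if $f$ has no zeros with $t\in D$ and $\delta$ on the grid, then it has none for any admissible $\delta$ and $t$ in a slightly smaller disk.

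## 3. Purely complex perturbations with nonrepeated scalars

### 3.1. An explicit bound

For $K\ge3$ let
$$\tau=\tan\Big(\frac\pi4-\frac\pi{2K}\Big)=\sec\frac\pi K-\tan\frac\pi K .$$
The first lemma is a version of Schottky's theorem.

**Lemma 3.1.** *Let $\sigma$ be meromorphic in $D$, with $\sigma(0)=0$, and omit all values in $\Omega_K$. Then $|\sigma(t)|\le|t|/\tau$ for $|t|<\tau$.*

*Proof.* Let $\Pi\subset D$ be the ideal hyperbolic polygon with vertex set $\Omega_K$. Its sides lie on circles of radius $\tan(\pi/K)$ whose centers have modulus $\sec(\pi/K)$. Hence $\tau D\subset\Pi$.

As in the classical construction of the modular function, the conformal map $\Pi\to D$ fixing $0$ and the vertices extends by reflection to the universal covering $J$ of the sphere minus $\Omega_K$. Write $\sigma=J\circ\tilde\sigma$ with $\tilde\sigma:D\to D$ and $\tilde\sigma(0)=0$. Schwarz's lemma gives $\sigma(\tau D)\subset J(\Pi)=D$. A second application of it gives the claim. ∎

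**Lemma 3.2.** *A closed disk on the Riemann sphere that meets both $\{|w|\le\tau\}$ and $\{|w|\ge1/\tau\}$ contains a point of $\Omega_K$.*

*Proof.* Under stereographic projection, the two sets consist of the points of latitude at most $-\pi/K$ and at least $\pi/K$. If the center of the disk has latitude $\beta$, its spherical radius is therefore at least $|\beta|+\pi/K$. From the center we reach the equator by a path of length $|\beta|$, and then a point of $\Omega_K$ by a path of length at most $\pi/K$. ∎

The next proof frees one coordinate at a time and exploits values omitted by a ratio of polynomials. Both devices are familiar from the study of partition functions [1, 9].

**Theorem 3.3.** *Let $\mathbb B=\mathbb B^*$, $r=1$ and $K\ge3$. Then*
$$\rho_K\le\mu_{\mathbb B^*}(M)\le\tan^3\Big(\frac\pi4+\frac\pi{2K}\Big)\,\rho_K .$$

*Proof.* The first inequality is clear. By homogeneity it suffices to show that $\rho_K\le1$ implies $\mu_{\mathbb B^*}(M)\le\tau^{-3}$. Take $\phi(t)=t$ in (2.1), so that $f\ne0$ on $D\times\Omega_K^S$. For $|t|<\tau^2$ we prove the following statement by induction on $k$.

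$(H_k)$ *If one coordinate satisfies $|\delta_i|\le1/\tau$, another $k$ coordinates have modulus at most $\tau$, and the rest lie in $\Omega_K$, then $f(t,\delta)\neq0$.*

For $k=0$ write $f=f_0(t)+\delta_if_1(t)$. The functions $f_0,f_1$ have no common zero in $D$, and $\sigma=-f_1/f_0$ satisfies the assumptions of Lemma 3.1. Hence $|\sigma(t)|<\tau$, and $f=f_0\,(1-\sigma\delta_i)\ne0$.

Now assume $(H_{k-1})$ and suppose that $(H_k)$ fails at $\delta$. Let $\delta_j$ be one of the $k$ small coordinates. As a function of the coordinates $i$ and $j$, write $f=A(z)+B(z)w$ with $A,B$ affine. By $(H_{k-1})$, this is nonzero for $|z|\le1/\tau$, $w\in\Omega_K$, and also for $z=1$, $|w|\le1/\tau$.

Thus $T=-A/B$ is well defined on $\{|z|\le1/\tau\}$ as a map to the sphere, omits $\Omega_K$ there, and satisfies $|T(1)|>1/\tau$. Moreover, $|T(\delta_i)|=|\delta_j|\le\tau$. So $T$ is a nonconstant Möbius map, and the image of $\{|z|\le1/\tau\}$ contradicts Lemma 3.2.

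The full blocks were arbitrary. Hence $(H_{S-1})$ shows that $I-M\Delta$ is invertible whenever $\|\Delta\|_2<\tau^3$. ∎

The factor in Theorem 3.3 is $1+3\pi/K+O(K^{-2})$. For example, 100 phases per scalar always give the SSV to within 10%.

### 3.2. An illustrative example

Take two complex scalars, $\beta=\pi/(2K)$, and
$$M=\begin{pmatrix}1&\sin\beta\\ \sin\beta&1\end{pmatrix}\begin{pmatrix}e^{\mathbf i\beta}&0\\0&e^{-\mathbf i\beta}\end{pmatrix}.$$
Then $\mu_{\mathbb B^*}(M)=\|M\|_2=1+\sin\beta$. For a sample $\Delta$, the eigenvalues of $M\Delta$ are, up to a unimodular factor, the roots of $\lambda^2-2\lambda\cos\gamma+\cos^2\beta$, where $\gamma$ is an odd multiple of $\beta$. Since $|\cos\gamma|\le\cos\beta$, both roots have modulus $\cos\beta$. Therefore
$$\frac{\mu_{\mathbb B^*}(M)}{\rho_K}=\frac{1+\sin\beta}{\cos\beta}=1+\frac{\pi}{2K}+O(K^{-2}).$$

## 4. General complex/real perturbations

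Lemma 3.2 has no analogue for a real grid, because a large disk can touch the real axis between two grid points. Moreover, a repeated scalar no longer enters $f$ affinely. We handle the first difficulty by a maximum principle in which $t$ moves together with the scalars. We handle the second by replacing each scalar with several affine parameters.

### 4.1. From the vertices of a cube to its interior

**Definition 4.1.** Let $q(t,y)$ be a polynomial that is affine in each of $y_1,\dots,y_m$, with coefficients holomorphic in $t$. A point $(t,y)$ is *safe* if
$$8\,|\partial_{y_i}q(t,y)|<|q(t,y)|\qquad\text{for all }i .$$
Equivalently, $q$ stays nonzero when any one coordinate of $y$ is shifted by a complex number of modulus at most $8$.

Let $d(z)=\operatorname{dist}(z,\{-1,1\})$, and put
$$\alpha=\tfrac1{20},\qquad c=\cos(\alpha\pi),\qquad\theta=(2/3)^\alpha/c=0.992\ldots<1 .$$

**Proposition 4.2.** *Let $0<b_0<b_1$, and let the coefficients of $q$ be holomorphic near $\{|t|\le b_1\}$. Assume that $(t,y)$ is safe*

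1. *for $|t|\le b_1$ and $y\in\{-1,1\}^m$;*
2. *for $|t|\le b_0$ and $\max_j|y_j|\le4$.*

*Then $(t,y)$ is safe for $|t|<b_0^{\theta}b_1^{1-\theta}$ and $\max_jd(y_j)\le2$.*

*Proof.* We rescale $t$ so that $b_1=1$, and put $L=\log(1/b_0)$. With principal branches, define the continuous even function
$$\psi(z)=\min\{\operatorname{Re}(z-1)^\alpha,\ \operatorname{Re}(-z-1)^\alpha\}.$$
It satisfies
$$\big(\tfrac23d(z)\big)^\alpha\le c\,d(z)^\alpha\le\psi(z)\le d(z)^\alpha.\tag{4.1}$$
If $|z|<4$ and $z\notin[-1,1]$, the minimum is attained by a branch that is holomorphic near $z$, with nonzero derivative. This is clear for nonreal $z$. For $1<z<4$ it follows from $(z-1)^\alpha\le(\frac35)^\alpha(z+1)^\alpha<c(z+1)^\alpha$. The case $-4<z<-1$ is symmetric.

Put $\kappa=L/(3^\alpha c)$ and
$$\Psi(y)=\kappa\max_j\psi(y_j),\qquad\Xi(t,y)=\log(1/|t|)-\Psi(y).$$
The unsafe points with $|t|\le1$ and $\max_j|y_j|\le4$ form a compact set $Z$, on which $|t|>b_0$. If all $d(y_j)\le2$, then $\Psi(y)\le\theta L$. So it suffices to prove that $\Xi\le0$ on $Z$.

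Suppose that $\Xi_*=\max_Z\Xi>0$. Among the maximizers, consider those with smallest $\Psi$. Among these, choose $(t_0,y^0)$ with the fewest coordinates outside $\{-1,1\}$. Then $|t_0|<1$. Assumption 1 gives $s:=\max_j\psi(y^0_j)>0$. Moreover, all $|y_j^0|<4$, since otherwise $\Psi(y^0)\ge L$.

*Step 1: no coordinate of $y^0$ lies in $(-1,1)$.* Let $Y=\{z:|z|\le4,\ \psi(z)\le s\}$. By maximality of $\Xi_*$, all points with $|t|<|t_0|$ and $y\in Y^m$ are safe. By continuity,
$$8\,|\partial_{y_i}q(t_0,y)|\le|q(t_0,y)|\qquad\text{for all }i\text{ and all }y\in Y^m .$$
Changing one coordinate from $1$ to a point of $Y$ thus multiplies $|q|$ by at least $3/8$. Since $q(t_0,1,\dots,1)\neq0$, it follows that $q(t_0,\cdot)$ has no zero on $Y^m$. For a suitable $i$, the function $G=\partial_{y_i}q(t_0,\cdot)/q(t_0,\cdot)$ therefore satisfies $|G|\le1/8$ on $Y^m$ and $|G(y^0)|=1/8$.

Suppose that $y^0_j=x\in[0,1)$; negative $x$ is symmetric. Shifting this coordinate by $\xi$ changes $G$ to
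$$G(y^0)+\frac{\beta\xi}{1+\gamma\xi}$$
for some $\beta,\gamma\in\mathbb C$ with $|\gamma|\le1/8$. If $\beta=0$, replacing $x$ by $1$ gives an unsafe point without increasing $\Psi$. This contradicts the choice of $y^0$.

If $\beta\ne0$, consider the points $-1$ and $1\pm\frac23\mathbf i(1-x)$, which lie in $Y$ by (4.1). The corresponding shifts $\xi$ have modulus at most $2$ and arguments $\pi$ and $\pm\arctan\frac23$. Division by $1+\gamma\xi$ changes each argument by at most $\arcsin\frac14<\frac12\arctan\frac23$. The three angular gaps therefore remain smaller than $\pi$. Hence $G(y^0)$ lies in the interior of a triangle whose vertices have modulus at most $1/8$. This contradicts $|G(y^0)|=1/8$.

*Step 2: moving all coordinates at once.* For each $j$ with $y^0_j\ne\pm1$, Step 1 provides a holomorphic function $\chi_j$ near $y_j^0$ with $\chi_j'\neq0$ and $\psi\le\operatorname{Re}\chi_j$, where equality holds at $y_j^0$. For small $\zeta\in\mathbb C$ define $y_j(\zeta)$ by
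$$\chi_j(y_j(\zeta))=\chi_j(y_j^0)+\zeta/\kappa,\qquad y_j(0)=y^0_j .$$
Keep the other coordinates fixed. Since $s>0$, we have $\Psi(y(\zeta))\le\kappa s+\operatorname{Re}\zeta$ for small $\zeta$.

As $(t_0,y^0)$ is unsafe, $q(t_0,y^0+v)=0$ for a vector $v$ with at most one nonzero entry, of modulus at most $8$. Put
$$Q(\zeta,\nu)=q\big(t_0e^{-\zeta-\nu},\,y(\zeta)+v\big).$$
For small $\zeta$ and small $\nu\ge0$, a zero of $Q$ gives a point $(t_0e^{-\zeta-\nu},y(\zeta))\in Z$ with $\Xi\ge\Xi_*+\nu$. So $Q(\cdot,\nu)$ has no zero in a fixed small disk for small $\nu>0$, whereas $Q(0,0)=0$. Hurwitz's theorem gives $Q(\cdot,0)\equiv0$. A small $\zeta<0$ now yields a maximizer of $\Xi$ with smaller $\Psi$, a contradiction. ∎

### 4.2. Three auxiliary results

Let $X_j=[-1,1]$ for a real scalar and $X_j=\partial D$ for a complex one. For $s>0$, let $X_j(s)$ be the filled ellipse $\{\cos x:|\operatorname{Im}x|\le s\}$ in the real case, and the disk $\{|z|\le e^s\}$ in the complex case. The next lemma is an estimate of Bernstein–Walsh–Siciak type [10].

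**Lemma 4.3.** *Let $0<a\le1$, and let the function (2.1) be nonzero for $|t|<a$ and $\delta\in\prod_jX_j$. Then, for every $s>0$, it is nonzero for $|t|<ae^{-s}$ and $\delta\in\prod_jX_j(s)$.*

*Proof.* Fix $\delta\in\prod_jX_j(s)$. For a real block, choose $|\beta_j|\le1/2$ such that $\xi_j(\zeta)=\beta_j\zeta+\overline{\beta_j}/\zeta$ satisfies $\xi_j(e^{-s})=\delta_j$. For a complex block, let $\xi_j(\zeta)=B_j(\zeta)/\zeta$, where $B_j$ is a disk automorphism or a unimodular constant with $B_j(e^{-s})=\delta_je^{-s}$. In both cases $\xi_j(\partial D)\subset X_j$.

For $|u|<a$, the function $\zeta\mapsto f(u\zeta,\xi(\zeta))$ is holomorphic near $\overline D$, since $\phi(u\zeta)$ cancels the poles. It has no zero on $\partial D$, depends continuously on $u$, and equals $1$ for $u=0$. By the argument principle it has no zero in $D$. Now take $\zeta=e^{-s}$. ∎

From here on, let $h=2\pi/K$ and $N=6002r$, and assume $K\ge2N$. The following lemma takes the place of Lemma 3.1. Its proof adapts the potential-theoretic approach to holomorphic curves omitting hyperplanes, see [4], and uses Zalcman's choice of an extremal point [12].

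**Lemma 4.4.** *Let $T_t$ be a trigonometric polynomial of degree at most $r$, with coefficients holomorphic in $t\in D$. Let $W$ consist of $N$ consecutive points of $h\mathbb Z$, and assume that $T_t(w)\ne0$ for all $t\in D$ and $w\in W$. Suppose that $0<b<1$, $0<\omega\le1/2$ and*
$$|T_t(w)/T_t(w')-1|\le\omega\qquad\text{for }|t|\le b,\ w,w'\in W .$$
*Then, for $|t|\le b^{2/3}$, each of these ratios has a logarithm of modulus at most $C_1\sqrt{r\omega}$, where $C_1$ is an absolute constant.*

*Proof.* Put $p=2r$ and $A=p\log(3001e\pi)$. The function $e^{\mathbf irx}T_t(x)$ is a polynomial of degree at most $p$ in $e^{\mathbf ix}$. Points of $e^{\mathbf iW}$ that are $k$ steps apart have distance between $4k/K$ and $2\pi k/K$. Lagrange interpolation at any $p+1$ of these points therefore bounds $\max_W|T_t|$ by the maximum at the nodes times
$$\Big(\frac{\pi N}2\Big)^p\sum_{k=0}^p\frac1{k!\,(p-k)!}=\frac{(\pi N)^p}{p!}\le e^A .$$
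Hence $|T_t(w)|\ge e^{-A}\max_W|T_t|$ for all but at most $p$ points $w\in W$.

Define
$$v_w(t)=\log|T_t(w)|-\frac1N\sum_{w'\in W}\log|T_t(w')|,\qquad H=A+\max_w|v_w| .$$
The functions $v_w$ are harmonic and sum to zero. The preceding bound gives $0\ge(N-p)(\max_wv_w-A)-pH$, that is,
$$v_w\le A+H/3000\qquad\text{for all }w\in W.\tag{4.2}$$

Let $\gamma=\max_w|\nabla v_w|/H$, which bounds the local Lipschitz constant of $\log H$. We claim that
$$(1-|t|)\,\gamma(t)\le8\qquad\text{for }t\in D.\tag{4.3}$$
Otherwise, for some $R<1$, the maximum of $(R-|t|)\gamma(t)$ over $|t|\le R$ exceeds $8$. Let it be attained at $t_1$, and put $\ell=4/\gamma(t_1)$. Since $\ell<(R-|t_1|)/2$, we have $\gamma\le2\gamma(t_1)$ on $|t-t_1|\le\ell$. Hence $H\le e^8H(t_1)$ on this disk.

By (4.2), the harmonic function $A+e^8H(t_1)/3000-v_w$ is nonnegative there. Harnack's gradient estimate and $e^8<3000$ give, for every $w$,
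$$|\nabla v_w(t_1)|\le\frac2\ell\Big(1+\frac{e^8}{3000}\Big)H(t_1)<\gamma(t_1)H(t_1).$$
This contradicts the definition of $\gamma$ and proves (4.3).

For $|t|\le b$ we have $H\le A+1$. Since $(1-b)/(1-b^{1/3})\le3$, radial integration of (4.3) gives $H\le3^8(A+1)$ for $|t|\le b^{1/3}$.

Let $\Phi$ be the holomorphic logarithm of $T_t(w)/T_t(w')$ with $|\Phi|\le2\omega$ on $|t|\le b$. Then $|\Phi'|=|\nabla(v_w-v_{w'})|\le16H/(1-|t|)$. A second radial integration gives $|\Phi|\le C_0r$ on $|t|\le b^{1/3}$, with $C_0$ absolute. Hadamard's three circles theorem now yields $|\Phi|\le\sqrt{2C_0r\omega}$ on $|t|\le b^{2/3}$. ∎

The last lemma represents an arbitrary angle by affine parameters. As in [2], we split interpolation weights into positive and negative parts.

**Lemma 4.5.** *For each $x\in\mathbb R$ there is a family $\pi_y$, $y\in\mathbb C^m$, of complex measures of total mass one on $2r+1$ consecutive points of $h\mathbb Z$, affine in each $y_i$, with the following properties.*

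1. *If $y\in\{-1,1\}^m$, then $\pi_y$ is a point mass.*
2. *If $\max_i|y_i|\le12$, then $\pi_y$ has total variation at most $(4r)^8$.*
3. *There is $y^*\in[-1,3]^m$ such that $\int T\,d\pi_{y^*}=T(x)$ for all trigonometric polynomials $T$ of degree at most $r$.*

*Proof.* We may assume $|x|\le h/2$. Trigonometric interpolation gives
$$T(x)=\sum_{|j|\le r}\ell_jT(jh),\qquad\ell_j=\prod_{|k|\le r,\ k\ne j}\frac{\sin((x-kh)/2)}{\sin((j-k)h/2)} .$$
The numbers $s_k=\sin(kh/2)$ increase for $0\le k\le2r$. So the denominator of $\ell_j$ has modulus at least $(s_1\cdots s_r)^2$. The modulus of the numerator is largest for $j=0$, when it equals $\prod_{k=1}^r(s_k^2-\sin^2(x/2))$. Hence $|\ell_j|\le1$.

The weights are real and sum to one. They therefore form a measure $\pi^-+\beta(\pi^+-\pi^-)$, where $\pi^\pm$ are probability measures and $1\le\beta\le2r+1$.

Consider a binary tree with point masses at its leaves. Each inner node has its own variable $y_i$ and combines the measures $\pi',\pi''$ of its children into
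$$\tfrac12(1+y_i)\,\pi'+\tfrac12(1-y_i)\,\pi'' .$$
The measure at the root has mass one, is affine in each variable, and has property 1.

Let $l=\lceil\log_2(2r+1)\rceil$. Each of $\pi^\pm$ is produced by a tree of depth $l$ with parameters in $[-1,1]$. Start with the tree for $\pi^+$. Repeat $l$ times the operation of joining the current tree to a fresh copy of the tree for $\pi^-$, using the parameter $2\beta^{1/l}-1\in[1,3]$. Each operation multiplies the difference from $\pi^-$ by $\beta^{1/l}$, which proves property 3.

The final tree has depth $2l$. For $\max_i|y_i|\le12$, the total variation is thus at most $13^{2l}\le(2^l)^8\le(4r)^8$. ∎

### 4.3. The sampling theorem

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Let $M$ and $\mathbb B$ be as in Section 2, and suppose that*
$$\eta:=Cr^{10}/K<1 .$$
*Let $\phi$ be holomorphic in $D$, with $\phi(0)=0$. If $\lambda\phi(t)\ne1$ for all $\lambda\in\Lambda^{(K)}$ and $|t|<1$, then $\lambda\phi(t)\neq1$ for all $\lambda\in\Lambda$ and $|t|<e^{-\eta}$.*

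*Proof.* Let $\omega=c_0r^{-8}$, where the absolute constant $c_0>0$ is so small that $(4r)^8\omega<1$ and $C_1\sqrt{r\omega}\le1/5$. Put
$$s=10rNh/\omega,\qquad\theta'=(2+\theta)/3<1 .$$
Then $s$ is an absolute multiple of $r^{10}/K$, and we define $C$ by $\eta=s/(1-\theta')$. In particular, $s<1$ and $K\ge2N$.

Fix the full blocks. Let $\hat f(t,x)$ be obtained from (2.1) by substituting $\delta_j=\cos x_j$ for real scalars and $\delta_j=e^{\mathbf ix_j}$ for complex ones. It is a trigonometric polynomial of degree at most $r$ in each $x_j$, and it has no zero on $D\times(h\mathbb Z)^S$.

Let $a\le1$ be the largest number such that $\hat f\ne0$ on $aD\times\mathbb R^S$. Since $\hat f(0,\cdot)\equiv1$, compactness gives $a>0$. We will prove that
$$a\ge(ae^{-s})^{\theta'}.\tag{4.4}$$
This implies $a\ge e^{-\eta}$. Lemma 4.3, applied with arbitrarily small values of its parameter, then admits complex scalars inside the unit disk as well, and the theorem follows.

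To prove (4.4), fix $0<b<ae^{-s}$ and $x^*\in\mathbb R^S$. For each $j$, apply Lemma 4.5 to $x_j^*$, with a separate group of variables, to obtain measures $\pi^{(j)}_y$. Choose a set $W_j$ of $N$ consecutive grid points containing their supports. Define
$$q(t,y)=\int\hat f(t,x)\,d\pi^{(1)}_y(x_1)\cdots d\pi^{(S)}_y(x_S).$$
This function is affine in each coordinate of $y$. We verify the assumptions of Proposition 4.2 with $b_0=b$ and $b_1=b^{2/3}$.

*Assumption 2.* Let $T$ be a trigonometric polynomial of degree at most $r$ without zeros in the strip $|\operatorname{Im}x|\le s$. Write $T(x)=e^{-\mathbf irx}P(e^{\mathbf ix})$. The at most $2r$ roots of $P$ have distance at least $s/2$ from $\partial D$. Hence $|T'/T|\le r+4r/s\le5r/s$ on $\mathbb R$, and
$$|T(w)/T(w')-1|\le e^{\omega/2}-1\le\omega\qquad\text{for }w,w'\in W_j .\tag{4.5}$$
Since $\pi^{(j)}_y$ has mass one and $(4r)^8\omega<1$, it follows that $\int T\,d\pi_y^{(j)}\ne0$ whenever $\max_i|y_i|\le12$.

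For $|t|\le b$, Lemma 4.3 shows that $\hat f(t,\cdot)$ has no zero in the product of these strips. By what was just proved, integrating out one variable leaves a function without zeros in the product of the remaining strips. After $S$ steps we obtain $q(t,y)\ne0$ for $\max_i|y_i|\le12$. So all points with $|t|\le b$ and $\max_i|y_i|\le4$ are safe.

*Assumption 1.* At a vertex $y$ we have $q(t,y)=\hat f(t,w)$ for some $w\in\prod_jW_j$. Changing the sign of one $y_i$ gives $\hat f(t,w')$, where $w'$ differs from $w$ in at most one coordinate. By (4.5), Lemma 4.4 applies in that coordinate. For $|t|\le b^{2/3}$ it gives
$$\Big|\frac{\partial_{y_i}q}{q}\Big|=\frac12\Big|\frac{\hat f(t,w')}{\hat f(t,w)}-1\Big|\le\frac{e^{1/5}-1}2<\frac18 .$$

Proposition 4.2 now yields $\hat f(t,x^*)=q(t,y^*)\ne0$ for $|t|<b^{\theta}b^{2(1-\theta)/3}=b^{\theta'}$. Since $x^*$ was arbitrary, $a\ge b^{\theta'}$. Letting $b\to ae^{-s}$ proves (4.4). ∎

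If $\rho_K>0$, we let $g_K$ be the Green function of the complement of $\Gamma_K$ with pole at infinity, extended by zero to $\Gamma_K$. It depends only on the sampled eigenvalues.

**Corollary 4.7.** *Suppose that $\eta<1$. Then*
$$\rho_K\le\max_{\lambda\in\Lambda}|\lambda|\le e^\eta\rho_K .$$
*In particular, $\rho_K\le\mu_{\mathbb B^*}(M)\le e^\eta\rho_K$ for purely complex structures. If $\rho_K>0$, the following statements also hold.*

1. *$\Gamma_K\subset\Lambda\subset\{g_K\le\eta\}$.*
2. *Every point of $\Lambda$ lies within $C'\eta\rho_K$ of the convex hull of $\Gamma_K$, where $C'$ is absolute.*
3. *Every point of $\{g_K\le\eta\}$, and hence of $\Lambda$, lies within $2\rho_K/\log(1/\eta)$ of $\Gamma_K$.*
4. *The number $\max\{\lambda\ge0:g_K(\lambda)\le\eta\}$ is an upper bound for $\mu_{\mathbb B}(M)$, and it converges to $\mu_{\mathbb B}(M)$ as $K\to\infty$.*

*Proof.* For the first assertion, take $\phi(t)=t/\beta$ with any $\beta>\rho_K$. For statements 1–3 we normalize $\rho_K=1$. Then $g_K(\lambda)\ge\log|\lambda|$, so $|\lambda|<e$ on $\{g_K\le\eta\}$.

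The map $\lambda\mapsto1/\lambda$ sends the complement of $\Gamma_K$ in the sphere onto a star-shaped domain properly contained in $\mathbb C$. Let $\phi$ be a Riemann map onto this domain with $\phi(0)=0$. Then $g_K(1/\phi(t))=\log(1/|t|)$, and Theorem 4.6 gives statement 1.

Let $\lambda\in\Lambda$ have distance $u\in(0,e)$ from the convex hull of $\Gamma_K$. The hull lies in a half-disk of radius $2$, centered at the point of the hull nearest to $\lambda$, whose flat side faces $\lambda$. By Hopf's lemma, the exterior Green function of this half-disk is at least $u/C'$ at $\lambda$. It is bounded above by $g_K$, which proves statement 2.

Now let $g_K(\lambda)\le\eta$ and $u=\operatorname{dist}(\lambda,\Gamma_K)>0$. Since $\Gamma_K$ is star-shaped, $\operatorname{dist}(\beta\lambda,\Gamma_K)\ge\beta u$ for $\beta\ge1$. Harnack's estimate gives $|\nabla\log g_K|\le2/(\beta u)$ at $\beta\lambda$. We integrate up to $\beta=e/|\lambda|$, where $g_K\ge1$, and obtain
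$$\log\frac1\eta\le\frac{2|\lambda|}u\log\frac e{|\lambda|}\le\frac2u .$$
This proves statement 3.

The numbers in statement 4 are upper bounds by statement 1. By statement 3 they are bounded, and their accumulation points lie in $\Lambda\cap\mathbb R$. Hence they converge to $\mu_{\mathbb B}(M)$. ∎

**Remark 4.1.** The constant $C$ produced by this proof is very large, and we have not optimized the exponent of $r$. We do not know whether the logarithmic rate in statement 3 is optimal.

### 4.4. Two illustrative examples

*The order $1/K$ is sharp for real scalars.* Choose $\xi\in[-1,1]$ at distance at least $1/K$ from the real grid. This is possible for any grid with at most $K$ points. Take three real scalars, $\beta=1/(6K)$, and
$$M=\begin{pmatrix}1&\mathbf i&\beta\\1&\mathbf i&\beta\\ \beta&0&1+\mathbf i\xi\end{pmatrix}.$$
Apart from $0$, the eigenvalues of $M\Delta$ are the solutions of
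$$(\lambda-\delta_1-\mathbf i\delta_2)\big(\lambda-(1+\mathbf i\xi)\delta_3\big)=\beta^2\delta_1\delta_3 .$$
In particular, $\rho_K\le\sqrt2+\beta<2$. The choice $\delta=(1,\xi,1)$ gives an eigenvalue with real part $1+\beta$.

If $\operatorname{Re}\lambda\ge1+\beta/2$, both factors on the left have modulus at least $\beta/2$, and hence at most $2\beta$. This gives $1-\delta_3\le3\beta/2$ and $|\delta_2-\xi\delta_3|\le4\beta$. Thus $|\delta_2-\xi|<1/K$, so $\Delta$ is not a sample. Consequently, $\Lambda$ contains a point at distance at least $\rho_K/(24K)$ from the convex hull of $\Gamma_K$.

*The grid must depend on $r$.* Take two complex scalar blocks of size $r=K$. Let $J$ be the $r\times r$ lower shift matrix, and put
$$M=\begin{pmatrix}J&0\\0&J\end{pmatrix}+\begin{pmatrix}e_1\\e_1\end{pmatrix}\begin{pmatrix}e_r^{\rm T}&-e_r^{\rm T}\end{pmatrix}.$$
Then $\det(I-tM\Delta)=1-t^r(\delta_1^r-\delta_2^r)$. Hence $\rho_K=0$, whereas $\mu_{\mathbb B^*}(M)=2^{1/r}$.

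## 5. Perturbations with at most one unsaturated scalar

We return to the values $\pm1$ singled out in [7]. In this section $r=1$, and $\mathbb B^*$ denotes the structure obtained from $\mathbb B$ by making all scalars complex. Let $\rho^\dagger$ be the maximum of $\rho(M\Delta)$ over all $\Delta\in\mathbb B$ with $\|\Delta\|_2\le1$ whose scalars equal $\pm1$, except that one of them may be $0$.

**Theorem 5.1.** *There is an absolute constant $C''$ such that, for $r=1$,*
$$\rho^\dagger\le\max_{\lambda\in\Lambda}|\lambda|\le\mu_{\mathbb B^*}(M)\le C''\rho^\dagger .$$
*If, in addition, $M$ is real and $F=0$, then*
$$\mu_{\mathbb B^*}(M)\le C''\log(20n)\max_{\delta\in\{-1,1\}^n}\rho(M\operatorname{diag}\delta).$$

*Proof.* The first two inequalities are clear. Assume $\mu=\mu_{\mathbb B^*}(M)>0$. Let $q=f$ be given by (2.1), with $\phi(t)=t$ and the full blocks of a global extremizer for $\mathbb B^*$. We claim that if all vertices are safe for $|t|\le b_1$, then
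$$\mu\le13^{\theta/(1-\theta)}/b_1 .\tag{5.1}$$
Put $b_0=1/(13\mu)$. The claim is trivial if $b_0\ge b_1$. Otherwise Proposition 4.2 applies, because $q\ne0$ for $|t|\le b_0$ and $\max_j|y_j|\le12$. Since $q$ has a zero with $|t|=1/\mu$ and $\max_j|y_j|\le1$, we get $1/\mu\ge b_0^\theta b_1^{1-\theta}$. This is (5.1).

For the first assertion we may assume $\rho^\dagger\le1$. If all coordinates other than $y_i$ equal $\pm1$, then $q=f_0(t)(1-\sigma(t)y_i)$. Here $f_0$ has no zero in $D$, and $\sigma$ is holomorphic in $D$, vanishes at $0$, and omits $\pm1$. By Montel's theorem there is an absolute $b_1>0$ such that $|\sigma|<1/9$ for $|t|\le b_1$. Thus the vertices are safe for $|t|\le b_1$, and (5.1) applies.

For the second assertion we may assume that all vertex spectral radii are at most one. For real $|t|<1$, the function $q$ is then positive at the vertices, and hence on $[-1,1]^n$. By scaling, it is positive on $[-21,21]^n$ for real $|t|\le1/22$.

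Let $y,y'$ be adjacent vertices, and let $\Phi(t)=\log\big(q(t,y')/q(t,y)\big)$ with $\Phi(0)=0$. On the disk $|t|\le1/22$ we have $|\Phi|\le2n$. On its real diameter, positivity gives $|\Phi|\le\log(22/20)<1/10$. In each half-disk, the harmonic measure of the circular arc at $t$ is at most $\frac4\pi\arctan(22|t|)\le30|t|$. The two-constants theorem gives
$$|\Phi(t)|\le\tfrac1{10}(20n)^{30|t|}\le\tfrac15\qquad\text{for }|t|\le b_1:=\frac{\log2}{30\log(20n)} .$$
As in the proof of Theorem 4.6, the vertices are safe for these $t$, and (5.1) completes the proof. ∎

## Conclusions

For scalar blocks of bounded multiplicity, one fixed grid approximates every structured spectral value set to a prescribed relative accuracy, whatever the dimension and however ill-conditioned the eigenvalues. The error in the radius and in the convex hull is $O(1/K)$, and this order is sharp. Two questions remain open. One is the optimal dependence of $K$ on $r$. The other is whether the single zero allowed in $\rho^\dagger$ can be dropped while keeping an absolute constant.
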